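# Optimal Sample Complexity of Moreau Envelope Bilevel Optimization: Penalty, Data, and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial learning problems can be written as bilevel programs and solved by penalizing a Moreau envelope gap with a weight $\mu$. For this approach, Liu et al. (NeurIPS 2025) state the stationarity rate $O(K^{-(1-2p)/2})$ when the penalty grows like $K^p$. We determine the complexity of the penalized problem with $N$ samples and accuracy $\epsilon$. For an unconstrained, possibly nonconvex lower level whose gradient has a Lipschitz Jacobian, a single-loop Hessian-free method needs $O(N+\sqrt N\mu^{3/4}\epsilon^{-2})$ sample gradients. This gives the rate $O(K^{-(4-3p)/8})$, and it saves a factor $\mu^{1/4}$ over a direct use of the best variance-reduced min-max methods. Under bounded variance the cost is also $O(\mu^2\epsilon^{-2}+\mu^{3/2}\epsilon^{-3})$, which for $\mu=1/\epsilon$ lowers $\epsilon^{-5}$ to $\epsilon^{-9/2}$. Without the extra structure, the method needs $O(N+\sqrt N\mu\epsilon^{-2})$ and $O(\mu^2\epsilon^{-3})$ sample gradients, respectively. We prove that all four bounds are optimal among zero-respecting algorithms.

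## 1 Introduction

In adversarial learning, a model $\omega$ is trained against an opponent $\delta$. The opponent is a weight perturbation in sharpness-aware minimization (SAM) and a discriminator in generative adversarial networks (GANs). Liu et al. [1] treat both as bilevel programs with a tractable lower level. They replace lower-level optimality by a Moreau envelope penalty, and measure progress by the stationarity residual $R_\mu$ of the penalized problem. Their main theorem states the rate $O(K^{-(1-2p)/2})$ for penalties of order $K^p$, where $0<p<1/2$.

**Difficulties: Sampling Noise.** The penalty multiplies the lower-level noise by $\mu$. The full statement [1, Theorem A.8] measures the residual on the current mini-batch, and it requires step sizes that are both summable and bounded away from zero. Its argument yields the rate when the noise vanishes, as in [2]. With full batches this amounts to $N\mu^2\epsilon^{-2}$ sample gradients.

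**Difficulties: The Penalty Parameter.** The penalized problem is a nonconvex–strongly-concave min-max problem with smoothness of order $\mu$ and a constant condition number. From a feasible start, general variance-reduced methods [10, 11, 12] therefore give the orders $N+\sqrt N\mu\epsilon^{-2}$ and $\mu^2\epsilon^{-3}$. These orders are already those of single-level minimization with smoothness $\mu$, so any further gain must come from the bilevel structure. This leads to the question:

*How much does a large penalty really cost when both levels are accessed through samples?*

**Contributions.** Table 1 gives the answer. Case I allows any closed convex lower-level set. Case II concerns unconstrained lower levels whose gradient has a Lipschitz Jacobian. Neither assumes lower-level convexity, an error bound, or a constraint qualification.

Table 1: Sample gradients needed to reach $R_\mu\le\epsilon$. The last three rows use a nearly feasible start (see Remark 4.3).

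| | Finite sum | Independent of $N$ |
|---|---|---|
| [1, 2], full batches | $O(N\mu^2\epsilon^{-2})$ | – |
| General min-max methods | $\tilde O(N+\sqrt N\mu\epsilon^{-2})$ | $\tilde O(\mu^2\epsilon^{-3})$ |
| This paper, Case I | $\Theta(N+\sqrt N\mu\epsilon^{-2})$ | $\Theta(\mu^2\epsilon^{-3})$ |
| This paper, Case II | $\Theta(N+\sqrt N\mu^{3/4}\epsilon^{-2})$ | $\Theta(\mu^2\epsilon^{-2}+\mu^{3/2}\epsilon^{-3})$ |

*Algorithm-wise.* In Case II we give a saddle formulation whose negative curvature is only of order $\sqrt\mu$. One single-loop method, with $O(1)$ expected samples per main iteration, then attains all four bounds for the full-data residual. The Case II upper bounds are new. In Case I the method recovers the orders of general methods.

*Optimality-wise.* We prove matching lower bounds in both cases, jointly in $N$, $\mu$ and $\epsilon$.

## 2 Related Work

**Bilevel Optimization.** The Moreau envelope reformulation is due to Gao et al. [3], and its single-loop deterministic analysis to [2]. Reaching both residual and gap $\epsilon$ takes $O(\epsilon^{-4})$ full gradients there. Alcantara et al. [4] obtain $\tilde O(\epsilon^{-3})$ for KKT points of a relaxed gap constraint, under a constraint qualification. For the value-function penalty under a proximal error bound, Kwon et al. [5] obtain $O(\epsilon^{-3})$ with exact gradients and $O(\epsilon^{-5})$ with mean-square smooth samples. The criteria in [4, 5] differ from the one used in [1] and here.

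For strongly convex lower levels, [6, 7, 8] keep two lower-level iterates close so that their gradients nearly cancel. We borrow this device, and justify it by a level-set bound in place of strong convexity. The curvature scale $\sqrt\mu$ also occurs in linearized quadratic penalty methods [9].

**Min-Max Optimization.** Our update combines the variance-reduced extragradient step of [13], the PAGE estimator [14], and the moving proximal center of [15]. Peng et al. [12] also combine recursive estimates with such extragradient steps for finite-sum min-max problems.

**Lower Bounds.** We use zero-chains [16] with quadratic paths between nonconvex links [16, 17], links hidden among the samples [11], and smooth cutoffs of the noise [18]. The new ingredients are the realization of a chain as a Moreau gap, and an asymmetric link that keeps the bound tight when $N$ is large.

## 3 A Saddle Perspective on the Moreau Penalty

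### 3.1 Preliminaries on the Penalized Problem

Let $z=(\omega,\delta)\in Z=\mathbb R^{d_1}\times\mathcal C$, where $\mathcal C\subset\mathbb R^{d_2}$ is closed and convex. The upper and lower losses are averages of $C^1$ functions, $L=\frac1N\sum_iL^i$ and $L_\ell=\frac1N\sum_iL_\ell^i$. A *query* $(i,z)$ returns $\nabla L^i(z)$ and $\nabla L^i_\ell(z)$. We write $\mathbb E_i$ for the average over $i$. As in [1], define

$$v_\gamma(z)=\min_{\theta\in\mathcal C}\Big\{L_\ell(\omega,\theta)+\frac{\|\theta-\delta\|^2}{2\gamma}\Big\},\qquad G=L_\ell-v_\gamma\ge0,$$

$$F_\mu=L+\mu G,\qquad R_\mu(z)=\operatorname{dist}\big(0,\nabla F_\mu(z)+N_Z(z)\big).$$

**Assumption 3.1.**

(a) For $f\in\{L,L_\ell\}$ and $z,z'\in Z$, we have $\mathbb E_i\|\nabla f^i(z)-\nabla f^i(z')\|^2\le\Lambda^2\|z-z'\|^2$.

(b) The function $L_\ell(\omega,\cdot)+\|\cdot\|^2/(2\gamma)$ is $\lambda$-strongly convex on $\mathcal C$ for every $\omega$.

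(c) The initial point satisfies $F_\mu(z^0)-\inf_ZL\le\Delta$.

Part (a) is a mean-square form of the mini-batch smoothness used in the proof in [1]. Part (b) follows from the weak convexity and the range of $\gamma$ assumed there. Part (c) holds uniformly in $\mu$ if $L$ is bounded below and $\delta^0$ solves the lower-level problem at $\omega^0$.

By (b), the minimizer $\theta^*$ defining $v_\gamma(z)$ is unique, and Danskin's theorem gives

$$\nabla v_\gamma(z)=\big(\nabla_\omega L_\ell(\omega,\theta^*),\ (\delta-\theta^*)/\gamma\big).\tag{1}$$

**Assumption 3.2.** We have $\mathcal C=\mathbb R^{d_2}$, and $D^i_s(z):=\nabla L^i_\ell(\omega,\delta+s)-\nabla L^i_\ell(\omega,\delta)$ satisfies
$$\mathbb E_i\|D^i_s(z)-D^i_s(z')\|^2\le H^2\|s\|^2\|z-z'\|^2 .$$

The inequality holds if each $\nabla_\delta L^i_\ell$ has an $H$-Lipschitz Jacobian, because $D_s^i$ is the gradient of $\int_0^1\langle\nabla_\delta L^i_\ell(\omega,\delta+ts),s\rangle\,dt$.

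*Case I* means Assumption 3.1, and there we set $\rho=\mu$. *Case II* means Assumptions 3.1 and 3.2, and there we set $\rho=\sqrt\mu$. For sufficiently smooth losses, SAM falls under Case I and games with an unconstrained opponent fall under Case II. The next assumption is needed only for bounds independent of $N$.

**Assumption 3.3.** For $f\in\{L,L_\ell\}$ and $z\in Z$, we have $\mathbb E_i\|\nabla f^i(z)-\nabla f(z)\|^2\le\sigma^2$.

Throughout, $\mu\ge1$, and hidden constants depend only on $\Lambda,\lambda,\gamma,\Delta,H,\sigma$.

### 3.2 The Balanced Saddle Problem

Set
$$\Psi^i=L^i(z)+\mu\Big[L^i_\ell(z)-L^i_\ell(\omega,\theta)-\frac{\|\theta-\delta\|^2}{2\gamma}\Big].$$
In Case I the dual variable is $\theta\in\mathcal C$. In Case II it is the displacement $s=\theta-\delta$, restricted to
$$\|s\|\le r:=20\sqrt{\Delta/(\mu\lambda)}.$$
With $s$ fixed, $\nabla_z\Psi^i=\nabla L^i-\mu D^i_s$ has mean-square Lipschitz constant at most $\Lambda+\mu Hr$.

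Thus in both cases $\nabla_z\Psi^i$ is mean-square $c_0\rho$-Lipschitz in $z$. Here $c_0=3\Lambda+1/\gamma$ in Case I, and $c_0=\Lambda+20H\sqrt{\Delta/\lambda}$ in Case II. The other three blocks of $\nabla\Psi^i$ have constants at most $\mu\Lambda'$, where $\Lambda'=\Lambda+1/\gamma$.

Let $x=\sqrt{c_0\rho}\,z$, and let $y$ be $\sqrt{\mu\lambda}$ times the dual variable. Write $\psi^i(x,y)$ for $\Psi^i$ in these coordinates, $\mathcal W=X\times Y$ for its domain, and $\Pi$ for the projection onto $\mathcal W$. Put
$$\psi=\mathbb E_i\psi^i,\qquad A^i=(\nabla_x\psi^i+2x,\,-\nabla_y\psi^i),\qquad A=\mathbb E_iA^i.$$
One evaluation of $A^i$ takes two queries. The construction has three properties.

**(P1)** For every $c$, the function $\psi(x,y)+\|x-c\|^2$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. Hence $T_c=A-(2c,0)$ is $1$-strongly monotone on $\mathcal W$.

**(P2)** Adding the four block constants gives $\mathbb E_i\|A^i(w)-A^i(w')\|^2\le\kappa^2\|w-w'\|^2$, with
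$$\kappa=3+\Lambda'/\lambda+2\Lambda'\sqrt{\mu/(c_0\rho\lambda)}=\Theta\big(\sqrt{\mu/\rho}\big).$$

**(P3)** Under Assumption 3.3, $\mathbb E_i\|A^i-A\|^2\le\varsigma^2$ with $\varsigma^2=O(\mu)$. Indeed, the $y$-part has variance at most $\mu\sigma^2/\lambda$. The $x$-part has variance at most $(\sigma+2\mu\sigma)^2/(c_0\mu)$ in Case I, and at most $(\sigma+\mu\Lambda r)^2/(c_0\sqrt\mu)$ in Case II. Without Assumption 3.3 we set $\varsigma=\infty$.

## 4 Algorithm and Theoretical Guarantees

**Algorithm.** Let $A^{[j]}$ denote the average of $A^i$ over $j$ fresh independent uniform indices, or $A$ itself if $j\ge N$. For a tolerance $t\in(0,\Delta]$, define the batch sizes

$$n=\min\Big\{N,\Big\lceil\frac{8\varsigma^2}t+\frac{16\varsigma^4}{\kappa^2\Delta^2}+\kappa^6\Big\rceil\Big\},\quad n_1=\min\Big\{N,\Big\lceil\frac{\kappa^2\varsigma^2}{t}\Big\rceil\Big\},\quad b_1=\min\{N,\lceil\kappa^6\rceil\}.$$

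The remaining parameters are

$$\eta=\frac1{2\kappa\sqrt n},\quad q=\frac1{2n},\quad a=\max\{\eta,q\},\quad\beta=\frac\eta{288},\quad b=\Big\lceil\frac{32}\eta\Big\rceil,\quad I=\Big\lceil\frac\Delta{\eta t}\Big\rceil,\quad J=\Big\lceil\frac{16\log\kappa}\eta\Big\rceil.$$

- **Initialization:** Set $w=u=(x^0,y^0)$, where $x^0$ represents $z^0$ and $y^0$ represents $\theta=\delta^0$. Set $c=x^0$ and $V=A^{[n]}(u)$.

- **Update:** Write $w=(x,y)$, $\bar w=(1-a)w+au$ and $d=V-(2c,0)$. Draw a uniform index $i$, and set
$$w'=\Pi(\bar w-\eta d),\qquad w^+=\Pi\big(\bar w-\eta[d+A^i(w')-A^i(u)]\big),\qquad c^+=(1-\beta)c+\beta x.$$
Independently, and with one batch for both terms of the difference, set
$$(u^+,V^+)=\begin{cases}(w,\ A^{[n]}(w))&\text{with probability }q,\\(w,\ V+A^{[b]}(w)-A^{[b]}(u))&\text{with probability }a-q,\\(u,\ V)&\text{otherwise.}\end{cases}$$

- **Output:** Perform $k$ updates, with $k$ uniform in $\{0,\dots,I-1\}$. Reset $u=w$ and $V=A^{[n_1]}(w)$. Perform $J$ closing updates with $(\beta,q,b)$ replaced by $(0,0,b_1)$ and with $a,\eta$ unchanged. From the final state compute $(\hat x,\hat y)=\Pi(u-d/\kappa)$, and return $\hat z=\hat x/\sqrt{c_0\rho}$.

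**Convergence Analysis.** The following result is proved in Appendix A.

**Theorem 4.1.** *Let $0<\epsilon\le1$ and $1\le\mu\le\exp(\epsilon^{-2})$. In Case I or Case II, take $t$ to be a sufficiently small constant multiple of $\epsilon^2/\rho$. Then, with probability at least $3/4$,*
$$R_\mu(\hat z)\le\epsilon\qquad\text{and}\qquad G(\hat z)\le184\Delta/\mu .$$
*In Case I we also have $\mathbb E R_\mu(\hat z)^2\le\epsilon^2$. The expected number of queries is*
$$O\big(N+\sqrt{N\mu\rho}\;\epsilon^{-2}\big).\tag{2}$$
*Under Assumption 3.3 it is also*
$$O\big(\mu^2\epsilon^{-2}+\mu\rho\,\epsilon^{-3}\big).\tag{3}$$

To compare with [1], fix the penalty at $\mu=K^p$ and take $\epsilon^2=\sqrt{\mu\rho}/K$.

**Corollary 4.2.** *For large $K$, after $O(N+\sqrt NK)$ expected queries, with probability at least $3/4$ we have $G(\hat z)=O(K^{-p})$ and*
$$R_\mu(\hat z)\le\begin{cases}K^{-(1-p)/2}&\text{in Case I, for }0<p<1,\\K^{-(4-3p)/8}&\text{in Case II, for }0<p<4/3.\end{cases}$$

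With $\mu=1/\epsilon$, Theorem 4.1 makes both the residual and the gap $O(\epsilon)$. In Case II this costs $O(N+\sqrt N\epsilon^{-11/4})$ queries, or $O(\epsilon^{-9/2})$ under Assumption 3.3.

**Remark 4.3 (Arbitrary starts).** Suppose that $L(\omega^0,\cdot)$ is bounded above and $L_\ell(\omega^0,\cdot)$ is bounded below on $\mathcal C$. This holds if $\mathcal C$ is compact, and also if $L_\ell=-L$ and the inner maximum is finite.

Apply Case I, with penalty $1$ and a zero lower level, to minimize $L_\ell(\omega^0,\cdot)$ to accuracy $\mu^{-1/2}$. Assumption 3.1(b) implies
$$G\le\operatorname{dist}(0,\nabla_\delta L_\ell+N_{\mathcal C})^2/(2\lambda),$$
so the resulting point has $\mathbb E[\mu G]\le1/(2\lambda)$. For $L$ bounded below, Assumption 3.1(c) then holds in expectation, which is all that our proof uses.

The extra cost is $O(N+\sqrt N\mu)$, or $O(\mu^{3/2})$ under Assumption 3.3. It is absorbed by (2) and (3), provided $\mu\le\epsilon^{-8}$ for (2) in Case II.

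**Optimality.** An algorithm started at $z^0=0$ is *zero-respecting* [16] if its query points and its output use only coordinates in which some earlier gradient was nonzero. It may be randomized and may choose sample indices adaptively. On unconstrained problems this class contains our method and the general update of [1].

**Theorem 4.4.** *Fix positive $\Lambda,\lambda,\gamma,\Delta,H,\sigma$ with $\lambda<1/\gamma$. There is $\epsilon_0>0$ such that the following holds in each of Cases I and II, for all $\epsilon\le\epsilon_0$ and $\mu\ge1$. Consider a zero-respecting algorithm that attains $R_\mu\le\epsilon$ with probability at least $3/4$ on every instance of the class.*

*(a) For every $N$, its worst-case expected number of queries is $\Omega(N+\sqrt{N\mu\rho}\,\epsilon^{-2})$.*

*(b) If the class is restricted by Assumption 3.3, this number is $\Omega(\mu^2\epsilon^{-2}+\mu\rho\,\epsilon^{-3})$ for some $N$.*

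The proof is in Appendix B. The hard instances are unconstrained, and their lower levels have a minimizer for every $\omega$. In particular, the smoothness condition in Assumption 3.2 cannot be dropped from Case II.

## 5 Conclusion

In the finite-sum complexity, the Moreau penalty costs a factor $\mu$ in general and a factor $\mu^{3/4}$ for smooth unconstrained lower levels. One single-loop method attains both. Our lower bounds concern zero-respecting algorithms and a prescribed penalty. We leave open whether the exponent $3/4$ extends to the ball constraint of SAM.

## A Convergence Analysis

### Preliminaries

Shift $L$ so that $\inf_ZL=0$. Let $\phi(x)=\max_{y\in Y}\psi(x,y)$, with maximizer $y(x)$. Then $\nabla\phi(x)=\nabla_x\psi(x,y(x))$, and $0\le L\le\phi\le F_\mu$ at corresponding points.

Let $w_c=(x_c,y_c)$ be the saddle point of $\psi+\|x-c\|^2$. Its value is
$$M(c)=\min_{x\in X}\{\phi(x)+\|x-c\|^2\}\ge0.$$
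We write $e=V-A(u)$ for the estimation error. In one-step estimates, expectations are conditional on the current state.

The first lemma is the extragradient estimate of [13], with an error term added.

**Lemma A.1.** *Fix a vector $\bar e$, and let $w_*$ satisfy $0\in T_c(w_*)+\bar e+N_{\mathcal W}(w_*)$. Put $\Phi=\|w-w_*\|^2+\|u-w_*\|^2$. Every main or closing update satisfies*
$$\mathbb E\big[\|w^+-w_*\|^2+\|u^+-w_*\|^2\big]\le(1-\eta/4)\Phi+\eta\|e-\bar e\|^2 .$$

*Proof.* Let $d^+=d+A^i(w')-A^i(u)$. The two projections give
$$\|w^+-w_*\|^2\le\|\bar w-w_*\|^2-\|\bar w-w^+\|^2-2\eta\langle d^+,w^+-w_*\rangle,$$
$$\|w'-w^+\|^2\le\|\bar w-w^+\|^2-\|\bar w-w'\|^2-2\eta\langle d,w'-w^+\rangle.$$
Adding them and using Young's inequality yields
$$\|w^+-w_*\|^2\le\|\bar w-w_*\|^2-\|\bar w-w'\|^2-2\eta\langle d^+,w'-w_*\rangle+\eta^2\|d^+-d\|^2 .$$

The first two terms on the right form an affine function of $\bar w$. They therefore equal
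$$(1-a)(\|w-w_*\|^2-\|w-w'\|^2)+a(\|u-w_*\|^2-\|u-w'\|^2).$$
Since $\mathbb Ed^+=T_c(w')+e$, (P1) bounds the mean of the third term by $-\eta\|w'-w_*\|^2+\eta\|e-\bar e\|^2$. Since $\eta^2\kappa^2\le a/2$, (P2) bounds the mean of the fourth by $\frac a2\|u-w'\|^2$.

Also $\mathbb E\|u^+-w_*\|^2=a\|w-w_*\|^2+(1-a)\|u-w_*\|^2$. Using $\eta\le a\le1/2$, the left side of the claim is at most
$$\Phi-\tfrac\eta2\|w-w'\|^2-\tfrac\eta2\|u-w'\|^2-\eta\|w'-w_*\|^2+\eta\|e-\bar e\|^2 .$$
Now apply $\|v-w_*\|^2\le2\|v-w'\|^2+2\|w'-w_*\|^2$ with $v=w$ and with $v=u$. ∎

### Descent in the Main Loop

In the main loop we take $\bar e=0$ and $w_*=w_c$, and we put $D=\|x_c-c\|^2$.

**Lemma A.2.** *After the $k$ main updates, $\mathbb EM(c)\le22\Delta$ and $\mathbb E(D+\Phi)\le44\cdot288\,t$.*

*Proof.* Test the minimum defining $M(c^+)$ at $x_c$. Convexity of the squared norm gives
$$M(c^+)\le M(c)-\beta D+\beta\Phi.\tag{4}$$

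By (P1), $\|w_{c^+}-w_c\|^2\le4\|c^+-c\|^2\le8\beta^2(D+\Phi)$. Let $\Phi^+$ be the next value of $\Phi$, measured from $w_{c^+}$. Lemma A.1 and Young's inequality with parameter $\eta/8$ give
$$\mathbb E\Phi^+\le(1-\tfrac\eta8)\Phi+2\eta\|e\|^2+\tfrac{144\beta^2}{\eta}(D+\Phi).\tag{5}$$
Note that $144\beta^2/\eta=\beta/2$.

Let $\varsigma_n^2=\varsigma^2/n$ if $n<N$, and $\varsigma_n=0$ otherwise. The batch errors are centered, $a-q\le\eta$, and $\|w-u\|^2\le2\Phi$. Hence
$$\mathbb E\|e^+\|^2\le(1-q)\|e\|^2+q\varsigma_n^2+2\eta\kappa^2\Phi/b.\tag{6}$$

Set $\mathcal V=M(c)+\Phi+4n\eta\|e\|^2$. We have $4n\eta q=2\eta$ and $8n\eta^2\kappa^2/b=2/b\le\eta/16$. Thus (4)–(6) imply
$$\mathbb E\mathcal V^+\le\mathcal V-\tfrac\beta2(D+\Phi)+2\eta\varsigma_n^2.\tag{7}$$

Initially $c=x^0$ and $M(c)\le\phi(x^0)\le\Delta$. Strong convexity gives $\|x^0-x_c\|^2\le2\Delta$. Both $\psi(x^0,y^0)=L(z^0)$ and $\psi(x^0,y_c)\ge M(c)$ are nonnegative. By strong concavity, $y^0$ and $y_c$ therefore lie within $\sqrt{2\Delta}$ of $y(x^0)$. So initially $\Phi\le20\Delta$ and $\mathbb E\mathcal V\le21\Delta+4n\eta\varsigma_n^2$.

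If $n<N$, the choice of $n$ gives
$$2\eta(I+2n)\varsigma_n^2\le\frac{4\Delta\varsigma^2}{tn}+\frac{2\varsigma^2}{\kappa\sqrt n}\le\Delta.$$
If $n=N$, the left side is zero. Summing (7) shows that $\mathbb E\mathcal V\le22\Delta$ throughout, and that $\frac\beta2\sum_{j<I}\mathbb E(D_j+\Phi_j)\le22\Delta$. Since $\beta I\ge\Delta/(288t)$, the claim follows. ∎

### The Closing Updates

Closeness to $x_c$ does not yet control the gradient, because $\nabla\phi$ may have Lipschitz constant of order $\kappa^2$. The closing updates remove this loss.

**Lemma A.3.** *There is an absolute constant $C_0\ge1$ such that*
$$\mathbb E\operatorname{dist}\big(0,\nabla\phi(\hat x)+N_X(\hat x)\big)^2\le C_0t,\qquad\mathbb E\phi(\hat x)\le22\Delta+C_0t .$$

*Proof.* All constants in this proof are absolute. Let $\bar e$ be the error just after the reset, so that $\mathbb E\|\bar e\|^2\le t/\kappa^2$. Define $w_*$ and $\Phi$ as in Lemma A.1 with this $\bar e$. By (P1), $\|w_*-w_c\|\le\|\bar e\|$.

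After $j$ closing updates, let $f_j=\mathbb E\Phi$ and $h_j=\mathbb E\|e-\bar e\|^2$. Then $h_0=0$, and $f_0=O(t)$ by Lemma A.2. If $b_1=N$, the error never changes. Otherwise $n\ge b_1\ge\kappa^6$, so $a=\eta$. In both situations,
$$f_{j+1}\le(1-\eta/4)f_j+\eta h_j,\qquad h_{j+1}\le h_j+2\eta\kappa^{-4}f_j .$$
Hence $h_j+8\kappa^{-4}f_j$ grows by a factor of at most $1+8\eta\kappa^{-4}$ per step. Since $\eta J\kappa^{-4}=O(1)$, we obtain
$$\max_{j\le J}h_j=O(\kappa^{-4}t),\qquad f_J\le\kappa^{-4}f_0+4\max_{j\le J}h_j=O(\kappa^{-4}t).$$

For $\hat w=(\hat x,\hat y)=\Pi(u-d/\kappa)$, define
$$v=T_c(\hat w)+\kappa(u-\hat w)-d\ \in\ T_c(\hat w)+N_{\mathcal W}(\hat w).$$
Since $w_*=\Pi\big(w_*-(T_c(w_*)+\bar e)/\kappa\big)$, we have $\|\hat w-w_*\|\le2\|u-w_*\|+\|e-\bar e\|/\kappa$. Therefore
$$\|v\|\le2\kappa\|u-\hat w\|+\|e\|\le6\kappa\|u-w_*\|+3\|e-\bar e\|+\|\bar e\|,$$
and $\mathbb E\|v\|^2=O(t/\kappa^2)$.

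Strong concavity gives $\|\hat y-y(\hat x)\|\le\|v\|$. So there is
$$g\in\nabla\phi(\hat x)+2(\hat x-c)+N_X(\hat x)\quad\text{with}\quad\|g\|\le(1+\kappa)\|v\|,$$
and $\mathbb E\|g\|^2=O(t)$. Strong convexity gives $\|\hat x-x_c\|\le\|g\|$ and $\phi(\hat x)\le M(c)+\|g\|^2/2$. The distance in the statement is thus at most $3\|g\|+2\sqrt D$. Lemma A.2 completes the proof. ∎

### Proof of Theorem 4.1

Take $t\le\frac{\epsilon^2}{C_0\rho}\min\{\frac1{8c_0},\Delta\}$. By Lemma A.3 and Markov's inequality, with probability at least $3/4$ we have both
$$c_0\rho\operatorname{dist}\big(0,\nabla\phi(\hat x)+N_X(\hat x)\big)^2\le\epsilon^2\qquad\text{and}\qquad\phi(\hat x)\le184\Delta.\tag{8}$$

In Case I, $\phi$ is $F_\mu$ in the scaled coordinates. The first quantity in (8) is then always $R_\mu(\hat z)^2$, which also proves the bound in expectation.

In Case II, $Y$ is the ball of radius $20\sqrt\Delta$. On the event (8),
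$$\tfrac12\|y(\hat x)\|^2\le\phi(\hat x)-\psi(\hat x,0)\le184\Delta<200\Delta.$$
The maximizer is interior, so by concavity it is the unrestricted maximizer. Hence $\phi(\hat x)=F_\mu(\hat z)$, and by (1) the first quantity in (8) is again $R_\mu(\hat z)^2$. In both cases $\mu G(\hat z)\le F_\mu(\hat z)\le184\Delta$.

It remains to count evaluations of the $A^i$. Since $\rho\ge\sqrt\mu$, we have $\kappa^6=O(\mu\rho)$.

- A main update takes at most $2+qn+2\eta b=O(1)$ evaluations in expectation. There are at most $I=O(\sqrt{n\mu\rho}\,\epsilon^{-2})$ such updates.
- A closing update takes at most $2+2ab_1\le3+2\eta b_1$ evaluations in expectation. Since $b_1\le\sqrt{nb_1}\le2\kappa^3\sqrt n$, the closing updates take $O(\kappa^3\sqrt n\log\kappa)=O(\sqrt{n\mu\rho}\,\epsilon^{-2})$ in total.
- The initialization and the reset take $n+n_1$.

Now $n,n_1\le N$ gives (2). Under Assumption 3.3, (P2) and (P3) give $n=O(\mu\rho\epsilon^{-2})$ and $n_1=O(\mu^2\epsilon^{-2})$, which proves (3). ∎

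## B Lower Bounds

Auxiliary symbols in this appendix are independent of those in Appendix A. We always take $\epsilon$ small in terms of the class constants. All instances are unconstrained, so with $\theta=\theta^*$, formula (1) becomes
$$s:=\delta-\theta=\gamma\nabla_\delta L_\ell(\omega,\theta),\qquad\nabla F_\mu(z)=\nabla L(z)+\mu\big[\nabla L_\ell(z)-\nabla L_\ell(\omega,\theta)\big].\tag{9}$$

### Hidden Links

Consider instances indexed by $(i_1,\dots,i_E)\in\{1,\dots,N\}^E$. Their coordinates are ordered, and $E$ of them are marked as $y_1,\dots,y_E$, in this order. We require the following property.

**(H)** If $z$ vanishes from $y_e$ on, then the answer to the query $(i,z)$ vanishes after $y_e$. It also vanishes at $y_e$ unless $i=i_e$. It depends on $i_e,\dots,i_E$ only through $\mathbf 1\{i=i_e\}$.

**Lemma B.1.** *Assume (H). Suppose that on every instance, with probability at least $3/4$, the output of a zero-respecting algorithm is nonzero at $y_E$ or at a later coordinate. Then the algorithm makes at least $NE/32$ expected queries on some instance.*

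*Proof.* Draw the $i_e$ independently and uniformly. Stage $e$ begins when stage $e-1$ ends, and it ends at the next query with index $i_e$. By (H) and induction, all query points in stage $e$ vanish from $y_e$ on. Success therefore requires all $E$ stages to end.

Given the history before stage $e$, the index $i_e$ is uniform, and each miss only excludes one value. So the stage ends within $N/8$ queries with probability at most $1/8$. By Markov's inequality, at least $E/2$ stages are this short with probability at most $1/4$. Hence, with probability at least $1/2$, the algorithm makes at least $NE/16$ queries. ∎

**One link.** Let $\delta\in\mathbb R$, $L^i=0$ and $L^i_\ell=\frac\Lambda2\delta^2-\upsilon N\mathbf 1\{i=i_1\}\delta$. Then
$$G=\frac{\gamma(\Lambda\delta-\upsilon)^2}{2(1+\gamma\Lambda)}.$$
Choose $\upsilon=\Theta(\epsilon/\mu)$ so that $R_\mu=2\epsilon$ at $\delta=0$. The initial gap is $O(\epsilon^2/\mu)$, and Assumptions 3.1 and 3.2 hold. Lemma B.1 gives the bound $\Omega(N)$.

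The variance is at most $N\upsilon^2$. Taking $N=\lfloor\sigma^2/\upsilon^2\rfloor$ therefore gives $\Omega(\mu^2\epsilon^{-2})$ under Assumption 3.3. It remains to prove the second term in each part of Theorem 4.4.

### The Chain

Let $\zeta\in(0,1)$ be small in terms of the class constants, with $\gamma\zeta\le1/11$. Put $D=\gamma\zeta^2/8$ and
$$\varkappa=\sqrt{\frac\mu{\rho N}},\qquad m=\lceil\varkappa\rceil,\qquad\tau=\min\{1,\sqrt\varkappa\},\qquad T+1=\Big\lfloor\frac{D^2\rho\tau^2}{(408\epsilon)^2}\Big\rfloor.$$
Then $\varkappa\le m\tau^2\le2\varkappa$.

If $T<1$, then $\rho\tau^2=O(\epsilon^2)$, so $\tau^2=\varkappa<1$. In that case $\sqrt{N\mu\rho}\,\epsilon^{-2}=N\rho\varkappa\epsilon^{-2}=O(N)$, and one link suffices. We may therefore assume $T\ge1$, which gives
$$NTm=\Omega\big(\sqrt{N\mu\rho}\,\epsilon^{-2}\big).\tag{10}$$

Define the scales
$$h^2=\frac2{\rho(T+1)},\qquad U=\frac D{17(T+1)},\qquad\varrho^2=\frac U{\mu\gamma}.$$
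They satisfy
$$12\epsilon h\le U\tau,\qquad\varrho/h\le\zeta\sqrt{\rho/\mu}.\tag{11}$$

The upper variable has coordinates $\omega_{j,k}$ for $1\le j\le T$ and $0\le k\le m$. Normalize them by
$$a_j=\frac{\tau\omega_{j,0}}h,\qquad\xi_{j,k}=\frac{\sqrt m\,\omega_{j,k}}h\ \ (0<k<m),\qquad b_j=\xi_{j,m}=\frac{\omega_{j,m}}h .$$
Also put $\xi_{j,0}=\tau a_j$, $b_0=1$ and $a_{T+1}=0$.

**The nonconvex part.** Let
$$W(b)=\int_{-\infty}^b(1-|t-1|)_+dt\in[0,1],\qquad S(a)=1+\int_{-\infty}^a(4-|t|)_+dt\in[1,17],$$
$$P(\omega)=-\frac1{17(T+1)}\sum_{j=1}^{T+1}W(b_{j-1})S(a_j)\in[-1,0].$$
The summands use disjoint variables, and each has a $21$-Lipschitz gradient in $(b_{j-1},a_j)$. So $\nabla P$ is $\rho$-Lipschitz. The range of $P$ then gives $\|\nabla P\|\le\sqrt{2\rho}$.

**The linear part.** Define a matrix $B$ by
$$(B\omega)_{j,0}=\varrho a_j,\qquad(B\omega)_{j,k}=\varrho\sqrt m\,(\xi_{j,k}-\xi_{j,k-1})\quad(1\le k\le m).$$
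A *link* is a pair $e=(j,k)$ with $k\ge1$, and we write $e^-=(j,k-1)$. Let $-\beta_e$ be the coefficient of $\omega_{e^-}$ in row $e$. Since $m>1$ forces $\tau=1$, (11) gives
$$\beta_e\le m\tau^2\varrho/h\le2\zeta/\sqrt N.$$
Every entry of $B$ has size at most $m\varrho/h\le2\zeta$. Each row and column has at most two nonzero entries, so $\|B\|\le4\zeta$.

**An auxiliary profile.** Put $w=\sqrt\mu/\rho\le1$ and $r_1=4/w$. Choose $r_2\ge2r_1$ with $\Lambda wr_2/2>1+2\zeta\sqrt\mu(r_1+4)$. Fix a $C^2$ function $Q$ such that:

- $Q(0)=2$, $|Q|\le r_1+3$, $|Q'|\le1$ and $|Q''|\le2$;
- $Q$ is nonincreasing on $[-r_2,0]$ and nondecreasing on $[0,\infty)$;
- $|Q'(Y)|=1$ for $1\le|Y|\le r_1$, and $Q=-1$ near $-\infty$.

**The instance.** The lower variable is $\delta=(y_0,y)$, where $y=(y_{j,k})$ is indexed by the rows of $B$. Take $0<\iota\le\min\{\zeta,\varrho,1/\mu\}$ so small that
$$k_0:=1+\gamma\iota+\gamma\mu\iota^2/\Lambda\le2,\qquad\mu\gamma\iota\|B\|\le\Lambda.$$
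Define
$$L^i=\tfrac\Lambda2\|\delta\|^2,\qquad L_\ell=\frac\zeta\rho\Big[\int_0^{y_0/w}Q+P(\omega)\arctan\frac{y_0}w\Big]+\langle y,B\omega\rangle+\frac\iota2\|y\|^2,$$
$$L^i_\ell=L_\ell-\sum_e\big(N\mathbf 1\{i=i_e\}-1\big)\nu_e,\qquad\nu_e=\beta_ey_e\omega_{e^-}.\tag{12}$$
The average of the $L_\ell^i$ is $L_\ell$, which is coercive in $\delta$.

**Lemma B.2.** *For small $\zeta$, this family belongs to the case under consideration, and it satisfies (H) with $E=Tm$.*

*Proof.* We have
$$\partial_{y_0}L_\ell=\frac{\zeta}{\sqrt\mu}\,\alpha(y_0/w),\qquad\alpha(Y):=Q(Y)+\frac{P(\omega)}{1+Y^2}.$$
The gradient of the first term of $L_\ell$ has block Lipschitz constants $O(\zeta)$, $O(\zeta\sqrt{\rho/\mu})$ and $O(\zeta\rho/\mu)$. So $\nabla L_\ell$ is $O(\zeta)$-Lipschitz. The $\nu_e$ use disjoint pairs of coordinates, so the gradient of the sum in (12) has mean-square Lipschitz constant at most $\sqrt N\max_e\beta_e\le2\zeta$. This proves Assumption 3.1(a), and also (b) because $\lambda<1/\gamma$. Part (c) follows from
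$$F_\mu(0)\le\mu\|\nabla_\delta L_\ell(0)\|^2/(2\lambda)\le2\zeta^2/\lambda.$$

In Case II we have $w=1$ and $\sqrt\mu=\rho$, so $\partial_{y_0}L_\ell$ has an $O(\zeta)$-Lipschitz gradient. All other terms are quadratic. Hence Assumption 3.2 holds.

Order the coordinates with $y_0$ first, followed for $j=1,\dots,T$ by
$$\omega_{j,0},\ y_{j,0},\ y_{j,1},\ \omega_{j,1},\ y_{j,2},\ \omega_{j,2},\ \dots,\ y_{j,m},\ \omega_{j,m}.$$
Mark $y_e$ for each link $e$. If $z$ vanishes from $y_e$ on, then $\partial_{y_e}L^i_\ell=-N\mathbf 1\{i=i_e\}\beta_e\omega_{e^-}$. All later partial derivatives vanish, because $W(0)=W'(0)=0$. Moreover $\nabla\nu_{e'}=0$ for every later link $e'$. This is (H). ∎

The next lemma shows that an approximately stationary point must traverse the whole chain.

**Lemma B.3.** *If $\|\nabla F_\mu(z)\|\le\epsilon$, then $b_T>1$.*

*Proof. Step 1: the coordinate $y_0$ stays near zero.* Put $Y=y_0/w$ and $\Theta=\theta_0/w$. By (9),
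$$Y-\Theta=\frac{\gamma\zeta\rho}\mu\,\alpha(\Theta),\qquad\partial_{y_0}F_\mu=\Lambda wY+\zeta\sqrt\mu\,\big(\alpha(Y)-\alpha(\Theta)\big).\tag{13}$$
Since $|\alpha(\Theta)|\le3+|\Theta|$, we get $|Y-\Theta|\le(3+|Y|)/10$. The choice of $r_2$ excludes $Y\le-r_2/2$. Hence $\Theta\ge-r_2$ and $\alpha(\Theta)\ge1$, so $Y-\Theta\ge\gamma\zeta\rho/\mu$.

Suppose that $|Y|\ge2$. Then $|Y-\Theta|\le|Y|/4$, so $Y$ and $\Theta$ have the same sign. Since $P\le0$, the function $\alpha$ is nonincreasing on $[-r_2,0]$ and nondecreasing on $[0,\infty)$. The two terms of $\partial_{y_0}F_\mu$ therefore cannot have opposite signs. If $|Y|\ge r_1/2$, the first has size at least $2\Lambda$. Otherwise the second has size at least $\zeta\sqrt\mu(Y-\Theta)\ge\gamma\zeta^2$. Both are impossible for small $\epsilon$.

Thus $|Y|<2$ and $|\Theta|\le5/2$. By (9), (13) and the mean value theorem,
$$\nabla_\omega F_\mu=\mu B^\top s_y+\Gamma\nabla P,\qquad\Gamma:=\frac{\mu\zeta}\rho(\arctan Y-\arctan\Theta)\in[D,44D].\tag{14}$$
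Here $s_y$ is the $y$-part of $s$.

*Step 2: elimination of $y$.* By (9), $s_y=\gamma(B\omega+\iota y-\iota s_y)$ and $\nabla_yF_\mu=\Lambda y+\mu\iota s_y$. Hence
$$k_0s_y=\gamma B\omega+\gamma\iota\nabla_yF_\mu/\Lambda.$$
With (14), this gives $\|\mu\gamma B^\top B\omega+k_0\Gamma\nabla P\|\le3\epsilon$. Treat $\chi=k_0\Gamma/D\ge1$ as a constant. The vector just bounded is $U\nabla_\omega\mathcal H$, where
$$\mathcal H=\sum_{j=1}^T\Big[\frac{a_j^2}2+\frac m2\sum_{k=1}^m(\xi_{j,k}-\xi_{j,k-1})^2\Big]-\chi\sum_{j=1}^{T+1}W(b_{j-1})S(a_j).$$
By (11), $\|\nabla_\omega\mathcal H\|\le\tau/(4h)$. Passing to the normalized variables and using Cauchy–Schwarz, we obtain
$$|\partial_{a_j}\mathcal H|\le\frac14,\qquad\sum_{k=1}^m|\partial_{\xi_{j,k}}\mathcal H|\le\frac\tau2 .$$

*Step 3: propagation.* Suppose that $b_{j-1}\ge1$, so that $W(b_{j-1})\ge1/2$. Put $t_k=m(\xi_{j,k}-\xi_{j,k-1})$. Telescoping gives
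$$\sum_{l=k}^m\partial_{\xi_{j,l}}\mathcal H=t_k-\chi W'(b_j)S(a_{j+1}).$$
Therefore
$$t_k\ge W'(b_j)-\tau/2\qquad(1\le k\le m).\tag{15}$$

Next, $\partial_{a_j}\mathcal H=a_j-\tau t_1-\chi W(b_{j-1})S'(a_j)$. With (15), this yields $a_j-\frac12(4-|a_j|)_+\ge-1$. The left side is strictly increasing in $a_j$ and equals $-1$ at $2/3$, so $a_j\ge2/3$.

The average of the $t_k$ is $b_j-\tau a_j$. Averaging (15) thus gives $b_j-W'(b_j)\ge\tau/6>0$. Since $W'(b)\ge b$ for $b\le1$, we conclude that $b_j>1$. Induction from $b_0=1$ finishes the proof. ∎

Lemmas B.1–B.3 and (10), together with the one-link instance, prove Theorem 4.4(a).

### Bounded Variance

For part (b), take $N=\lfloor c_1\mu\rho\epsilon^{-2}\rfloor$, with a small constant $c_1$ fixed below. For small $\epsilon$ we have $m=1$, $T\ge1$ and $\rho\tau^2=\sqrt{\mu\rho/N}\ge\epsilon/\sqrt{c_1}$. Consequently
$$(h/\tau)^2=O\big(\epsilon^2/(\rho\tau^2)^2\big)=O(c_1).\tag{16}$$
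The links are $e=(j,1)$, and $\beta_e=\varrho\tau^2/h=:\beta$.

Fix a smooth function $\varphi$ that is bounded, has bounded derivatives, and equals the identity on $[-1,1]$. Fix a smooth cutoff $\vartheta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $z_{\ge e}$ collect the coordinates from $y_e$ on. We make two changes.

- In $L_\ell$, replace each term $-\beta y_e\omega_{e^-}$ by $-\beta\sqrt N\varphi(y_e/\sqrt N)\,\varphi(\omega_{e^-})$.
- In (12), take $\nu_e=\beta y_e\varphi(\omega_{e^-})\,\vartheta(\|z_{\ge e}\|^2)$.

The lower level remains coercive. Property (H) persists, because the gradient of a cutoff factor is supported on nonzero coordinates of $z$.

**Lemma B.4.** *For small $\zeta$, the modified family belongs to the case under consideration and satisfies Assumption 3.3.*

*Proof.* The new terms of $L_\ell$ use disjoint pairs of coordinates and have second and third derivatives of size $O(\zeta)$. The gradient of $L_\ell$ at the origin is unchanged. It remains to control the sum in (12).

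Fix $z$ and unit vectors $d,d'$. Only links with $\|z_{\ge e}\|\le1$ contribute to the derivatives at $z$. For these links, set
$$\pi_e=|y_e|+|\varphi(\omega_{e^-})|+\|d_{[e]}\|+\|d'_{[e]}\|,$$
where $[e]$ denotes restriction to the coordinates $y_e$ and $\omega_{e^-}$. Apart from one bounded value of $\varphi$, all entries of $z$ appearing here lie in the tail of the first contributing link. Hence $\sum_e\pi_e^2=O(1)$.

Let $v_e$ stand for one of $\nabla\nu_e$, $\partial_d\nabla\nu_e$ and $\partial_d\partial_{d'}\nabla\nu_e$. By the product rule, $v_e$ has two parts:

- where the gradient falls on $y_e\varphi(\omega_{e^-})$, we get a vector supported on $[e]$, of norm $O(\beta\pi_e)$;
- where it falls on the cutoff, we get a vector of norm $O(\beta\pi_e^2)$.

The first parts are mutually orthogonal. Therefore
$$\mathbb E_i\Big\|\sum_e(N\mathbf 1\{i=i_e\}-1)v_e\Big\|^2\le N\sum_i\Big\|\sum_{e:\,i_e=i}v_e\Big\|^2\le O(N\beta^2)\Big[\sum_e\pi_e^2+\Big(\sum_e\pi_e^2\Big)^2\Big]=O(\zeta^2).$$
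The first choice of $v_e$ gives Assumption 3.3. Integrating the other two along segments and parallelograms gives the bounds required in Assumptions 3.1(a) and 3.2. ∎

**Lemma B.5.** *For small $c_1$, Lemma B.3 holds for the modified family.*

*Proof.* Let $\|\nabla F_\mu(z)\|\le\epsilon$. The constants below do not depend on $c_1$. The bounds on $Y$, $\Theta$ and $\Gamma$ in Step 1 of Lemma B.3 are unchanged, so $\Gamma\le44D$.

By (9), $\partial_{\omega_{j,1}}F_\mu=\mu\varrho s_{j,1}/h+O(U/h)$. With (11) and $U=\mu\gamma\varrho^2$, this gives $|s_{j,1}|=O(\varrho)$. Similarly,
$$\partial_{\omega_{j,0}}F_\mu=\mu\varrho\tau s_{j,0}/h+O(\mu\beta|s_{j,1}|)+O(U\tau/h),$$
which gives $|s_{j,0}|=O(\varrho)$.

We have $\varrho=O(1)$ and $\mu\iota\le1$. The derivatives in $y_{j,0}$ and $y_{j,1}$ therefore give $|y_{j,0}|=O(1)$ and $|y_{j,1}|=O(1+\mu/\sqrt N)$. From $s_{j,0}=\gamma(\varrho a_j+\iota\theta_{j,0})$ and $\iota\le\varrho$, we get $|a_j|=O(1)$. By (16), $|\omega_{j,0}|=O(\sqrt{c_1})$.

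Choose $c_1$ so that $|\omega_{j,0}|<1$. Then take $\epsilon$ small enough that $|y_{j,1}|$ and $|\theta_{j,1}|$ are below $\sqrt N$. This is possible because $N/\mu\ge c_1/(2\epsilon^2)$.

The modified and original $L_\ell$ now agree near $z$ and near $(\omega,\theta)$. By (9) and uniqueness of the proximal point, the two instances have the same $\theta$ and the same $\nabla F_\mu(z)$. So Lemma B.3 applies. ∎

Lemma B.1 and (10) now give $\Omega(\sqrt{N\mu\rho}\,\epsilon^{-2})=\Omega(\mu\rho\,\epsilon^{-3})$. Together with the one-link instance, this proves Theorem 4.4(b). ∎
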